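\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\Age}{\mathrm{Age}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Tight Factor of Two for Efficient Age--Regret Scheduling under General Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller collects packets of unknown mean value over interfering wireless links and wants both low regret and low Age of Information. We ask how close an efficient scheduler can come, on every network, to the smallest weighted sum of average age and regret per slot. The answer is a factor of two. For i.i.d.\ values and observed i.i.d.\ ON-OFF fading, we give a scheduler that makes one max-weight computation per slot and is within $2+\epsilon$ of optimal after polynomially many slots. It needs the horizon and a lower bound on the ON probabilities, but no other statistics. Conversely, a scheduler that accesses the network only through max-weight computations needs exponentially many of them to guarantee $2-\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time scheduler guarantees $2-\epsilon$ even on split conflict graphs, where max-weight is easy. Both lower bounds hold with known values and no fading. For non-fading networks we also find the exact approximation threshold of every efficiently computable, nondecreasing, positive age penalty of polynomial growth. For the $d$-th moment of age it is $(d+1)!$. Finally, with totally unimodular interference constraints, known values and no fading, the factor drops to at most $21/16+\epsilon$.
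\end{abstract}

\section{Introduction}

Sensors that report to a common controller compete for the wireless medium, and their reports are not equally useful. The controller should learn which sensors are valuable and favor them. It must also keep hearing from the others, or its information about them becomes stale. Regret measures the first goal, and the Age of Information (AoI) measures the second.

Li \cite{li} posed this problem for general interference and proposed the LAES algorithm, a max-weight rule whose link weight is the age plus $V$ times an Upper Confidence Bound (UCB) estimate. Its age bound grows linearly in $V$, and its regret bound over $T$ slots has a term proportional to $T/V$. These bounds describe the tradeoff made by one algorithm. They do not compare it with the best tradeoff that the given network allows. The difference can be large: on some networks with $N$ links, the age under LAES is $\Omega(\sqrt N)$ times the minimum for every $V$ (cf.\ Remark \ref{rem:laes}).

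The best achievable guarantee has not been identified even when nothing has to be learned. Talak, Karaman and Modiano \cite{talak} showed that, under general interference, drawing schedules independently from a suitable distribution gives at most twice the optimal average age. Such a policy ignores the current ages, so one would expect a more careful policy to do better. We show that in the worst case no efficient policy does. We also show that the same factor is attainable when values and channel statistics are unknown. The results are as follows.

$\bullet$ We design a scheduler that, like LAES, makes one max-weight computation per slot. Given the horizon and a lower bound on the ON probabilities, it competes with every policy on every network. In the weighted sum of age and regret, it pays a factor $2+\epsilon$ on the age and only an additive learning term on the regret (cf.\ Proposition \ref{prop:alg}).

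$\bullet$ We prove, with no complexity assumption, that a scheduler that relies only on max-weight computations needs $e^{\Omega(N)}$ of them to beat the factor two. With fewer, its ages are essentially no better than geometric on some network that admits evenly spaced service (cf.\ Proposition \ref{prop:oracle}).

$\bullet$ We prove that beating the factor two is NP-hard on explicitly given networks whose max-weight problem takes linear time. This holds for age alone. When regret is included, it holds for pairwise interference given by a split graph (cf.\ Proposition \ref{prop:np}).

$\bullet$ For non-fading networks, we determine the corresponding threshold for nonlinear age penalties of polynomial growth (cf.\ Proposition \ref{prop:penalty}). We also obtain the factor $21/16+\epsilon$ when the values are known and the constraints are totally unimodular (cf.\ Proposition \ref{prop:tu}).

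Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:alg} presents the scheduler, Section \ref{sec:limits} the limits, and Section \ref{sec:conclusion} some open questions. Detailed proofs are in the appendices.

\section{Related Work and Context}
\label{sec:related}

\textbf{(a) Age-Efficient Scheduling:} The closest upper bound is the factor two of \cite{talak}, which assumes known statistics and has no packet values. Related guarantees concern broadcast networks \cite{kadota} and observed channel states \cite{talakcsi}, and nonlinear penalties are studied in \cite{tripathi}. Exact age minimization is NP-hard in models with a finite batch of packets \cite{he,kuo}. When interference only limits the number of simultaneous transmissions and there is no fading, the problem is close to periodic maintenance and data broadcast. For these, a $9/8$-approximation \cite{barnoy} and, in a restricted case, an approximation scheme \cite{kenyon} are known. We know of no earlier lower bound that matches \cite{talak}.

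\textbf{(b) Learning with Freshness:} The algorithms in \cite{li,steiger} combine ages with UCB estimates \cite{auer}, and their guarantees are stated in terms of a tuning parameter. In \cite{atay}, the learner must identify reliable channels while a given rule selects the sources. Our benchmark is instead the best of all policies for the network at hand.

\textbf{(c) Hardness of Covering:} Our NP-hardness proof adapts Feige's reduction for maximum coverage \cite{feige}. The closest lower bound is that of Feige, Lov\'asz and Tetali \cite{flt}, who used this reduction to show that min-sum set cover on uniform regular instances is hard to approximate within $2-\epsilon$. The contrast between a uniform and an exponential covering time is theirs. We add cyclic service patterns of any rational rate, a realization by conflict graphs, and an unconditional bound for max-weight computations. Thresholds that compare a random quantity with its deterministic counterpart also arise in concave coverage \cite{barman}.

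\textbf{(d) Design Approach:} Our scheduler chooses delivery rates and delivery times separately. A few slots run a gradient scheduler in the spirit of \cite{stolyar}, analyzed by drift-plus-penalty \cite{neely}. This finds good rates but does not control the spacing of deliveries. The remaining slots reuse its weight vectors at random, which makes the deliveries memoryless. Because we reuse weights and not schedules, the channel distribution never has to be estimated.

\section{System Model}
\label{sec:model}

There are $N$ links and slots $t=1,2,\ldots$. The family $\mc S\subseteq\{0,1\}^N$ of feasible schedules contains all singletons and is closed under taking subsets. Let $m$ be the largest size of a feasible schedule.

The channel vectors $C(t)\in\{0,1\}^N$ are i.i.d.\ over time and may be correlated across links. They satisfy $\Pr\{C_n(t)=1\}\ge p_{\min}>0$. The scheduler observes $C(t)$ and picks $S(t)\in\mc S$. Link $n$ delivers a packet if $D_n(t)\triangleq C_n(t)S_n(t)=1$. A network is \emph{non-fading} if $C_n(t)\equiv1$. The vectors of packet values lie in $[0,1]^N$, are i.i.d.\ over time with unknown mean $\mu$, and are independent of the channels. A value is seen only on delivery.

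The ages start at $Z_n(1)=1$ and evolve as
\[
Z_n(t+1)=1+(1-D_n(t))Z_n(t).
\]
With $R^*\triangleq\E[\max_{S\in\mc S}\sum_n\mu_nC_n(t)S_n]$, define
\begin{align*}
\Age(T)&\triangleq\frac1T\sum_{t=1}^T\sum_{n=1}^N\E[Z_n(t)],\\
\Reg(T)&\triangleq\sum_{t=1}^T\big(R^*-\E\ip{\mu}{D(t)}\big).
\end{align*}
Each term of the regret lies in $[0,m]$. A price $\eta\ge0$ selects a point on the tradeoff through the cost
\[
J(T)\triangleq\Age(T)+\eta\,\Reg(T)/T .
\]
A superscript $\pi$ refers to a policy $\pi$. Let $J^*(T)\ge N$ be the infimum of the cost over all policies, including those that know $\mu$ and the entire channel sequence. A scheduler is \emph{$c$-optimal} on a class of networks if there is a polynomial $T_0$ such that $J(T)\le cJ^*(T)$ on the whole class whenever $T\ge T_0(N,\eta,1/p_{\min})$.

A \emph{max-weight call} takes $W\in\mathbb R_+^N$ and returns a maximizer of $\ip WS$ over $\mc S$, with ties broken lexicographically. To \emph{serve with weights $W$} is to use the schedule returned for $(W_nC_n(t))_n$. Let $x(W)$ be the resulting mean delivery vector, and define the rate region
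\[
\Lambda\triangleq\{u\ge0:\ \ip Wu\le\ip W{x(W)}\ \text{for all }W\ge0\}.
\]
This set is convex. It contains $\E[D(t)]$ for every policy, and it contains $(p_{\min}/N)\mathbf 1$. Without fading it is the convex hull of $\mc S$.

\section{Algorithm Design and Performance Analysis}
\label{sec:alg}

Consider a link with delivery rate $u$. Its long-run average age is at least $(1/u+1)/2$ under any policy, and it equals $1/u$ if the deliveries are independent. We therefore look for rates that minimize $\sum_n1/u_n-\eta\ip\mu u$ over $\Lambda$, and we realize them by independent draws. The difficulty is that both $\mu$ and $\Lambda$ are unknown.

Fix an integer $M\ge2$ and let $\kappa\triangleq1+1/M$. Choose positive integers $B$ and $r$ with
\begin{equation}
\label{eq:param}
q\triangleq rp_{\min}\ge M\ln(eMB),\qquad B\ge M(N+\eta m)r .
\end{equation}
This is possible with $B=O(y\log y)$, where $y=M^2(N+\eta m)/p_{\min}$. A \emph{block} is one planning slot followed by $M$ replay slots. A \emph{frame} consists of $B$ blocks and has length $L\triangleq(M+1)B$.

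If link $n$ has delivered $H_n$ packets with mean value $\bar\mu_n$, its UCB estimate is
\[
w_n\triangleq\min\Big\{1,\ \bar\mu_n+\sqrt{3\ln(2T)/(2H_n)}\Big\},
\]
with $w_n=1$ when $H_n=0$.

\begin{algorithm}
\caption{Plan-and-Replay Scheduling (PRS)}
At the start of each frame $i=0,1,\ldots$, compute $w$, keep it fixed for the frame, and set $k_n=M$ for all $n$.

\emph{Planning.} In the $s$-th planning slot of the frame, serve with weights
\[
W_n=\eta w_n+\kappa^4\frac{s^2}{k_n(k_n+1)} .
\]
Store $W$, and add one to $k_n$ for each link that delivers.

\emph{Replay.} Form a list of $r$ copies of each unit vector and the $B$ vectors stored in frame $i-1$ (none if $i=0$). In each replay slot, serve with weights drawn uniformly and independently from this list.
\end{algorithm}

The ratio $s/k_n$ estimates the time between deliveries of link $n$. The planning weight thus uses the square of a smoothed age, where LAES uses the current age.

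\begin{proposition}
\label{prop:alg}
[Guarantee on Every Network] For every $T\ge L$ and every policy $\pi$, the cost of PRS satisfies
\begin{align*}
J(T)\le{}&2\kappa^6\Age^\pi(T)+\frac\eta T\Reg^\pi(T)+\frac{3N^2L}{p_{\min}T}\\
&+\frac\eta T\Big(7\sqrt{NmT\ln(2T)}+5NL\Big).
\end{align*}
\end{proposition}
\begin{IEEEproof}
We bound the drift of $s^2\sum_n1/k_n$ over the planning slots and then show that $B/k_n$ controls the age in the next frame. See Appendix \ref{app:alg}.
\end{IEEEproof}

\begin{remark}
The factor $2\kappa^6$ multiplies only the age of $\pi$. For fixed $\eta$ and $M$, the leading learning term has the same order as in \cite{li}. The frame length grows with $\eta$, so the bound is intended for horizons that are long compared with $\eta$.
\end{remark}

\begin{remark}
\label{rem:laes}
LAES has no constant-factor guarantee. Take $n^2$ mutually compatible links and $n$ further links that each conflict with all others. Let there be no fading, and let all values equal one, so that all UCB estimates equal one. The large group has weight at least $n^2(1+V)$. Hence any other link is served only when its age is at least $n^2$, and the long-run total age is at least $n^3/2$. Serving the group in odd slots and the other links in turn in even slots gives total age at most $3n^2$.
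\end{remark}

\section{Limits of Efficient Scheduling}
\label{sec:limits}

In this section all networks are non-fading and the values are known. The lower bounds are therefore caused by computation alone.

Let $\theta\in(0,1)$. A network is \emph{$\theta$-periodic} if it has a periodic sequence of feasible schedules in which, for every link and every $j\ge0$, exactly a fraction $(1-j\theta)^+$ of the windows of $j$ consecutive slots miss that link. This is evenly spaced service at rate $\theta$. A network is \emph{$(\theta,\epsilon)$-diffuse} if, for every $j\ge0$, any $j$ feasible schedules jointly miss at least $((1-\theta)^j-\epsilon)N$ links. On such a network every policy satisfies
\begin{equation}
\label{eq:tail}
\frac{|\{n:Z_n(t)>j\}|}{N}\ge(1-\theta)^j-\epsilon,\quad 0\le j<t\le T.
\end{equation}
Up to $\epsilon$, the right side is the age tail under independent service at rate $\theta$.

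Call a scheduler \emph{call-based} if it learns about $\mc S$ only through max-weight calls and always outputs feasible schedules. It may be randomized, choose its weights in any way, and use unlimited computation otherwise. Both LAES and PRS are call-based.

\begin{proposition}
\label{prop:oracle}
[Limit of Max-Weight Calls] Fix a rational $\theta\in(0,1)$ and $\epsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $N$ and all $T$. For every call-based scheduler that makes at most $e^{cN}$ calls in $T$ slots, there is a $\theta$-periodic network with $N$ links and zero values on which \eqref{eq:tail} holds with probability at least $1-\epsilon$.
\end{proposition}
\begin{IEEEproof}
We hide an evenly spaced cycle among exponentially many random schedules. See Appendix \ref{app:oracle}.
\end{IEEEproof}

Next we let the scheduler read the whole network. A \emph{cellular network} is given by a list of modes. Each mode partitions the links into cells and lists some allowed subsets, called patterns, of each cell. The feasible schedules are the singletons and the subsets of the sets obtained by choosing one mode and one pattern in each of its cells.

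In a \emph{split network}, the feasible schedules are the independent sets of a conflict graph whose vertices divide into a clique and an independent set. In both classes, a max-weight schedule can be found in time linear in the description.

\begin{proposition}
\label{prop:np}
[Limit of Polynomial Time] Fix $\epsilon\in(0,1)$. There are polynomial-time reductions from SAT with the following properties.

(a) For any fixed rational $\theta\in(0,1)$, the output is a cellular network. It is $\theta$-periodic if the formula is satisfiable, and $(\theta,\epsilon)$-diffuse otherwise.

(b) The output is a split network with values in $\{0,1\}$, together with polynomially bounded numbers $\eta$, $A$ and $T_1$. If the formula is satisfiable, some policy has zero regret and $\Age(T)\le A$ for all $T$. Otherwise $J^*(T)\ge(2-\epsilon)A$ for all $T\ge T_1$.
\end{proposition}
\begin{IEEEproof}
We encode a Label Cover instance so that only consistent labels produce schedules that complement each other. See Appendix \ref{app:np}.
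\end{IEEEproof}

Together these propositions give our main result.

\begin{corollary}
\label{cor:two}
[The Threshold Is Two] Fix $\epsilon\in(0,1)$.

(i) For a suitable $M$, PRS is $(2+\epsilon)$-optimal on all networks of Section \ref{sec:model}, including those with fading and unknown values.

(ii) No call-based scheduler with $\mathrm{poly}(N,T)$ calls is $(2-\epsilon)$-optimal on all non-fading networks, even for $\eta=0$.

(iii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no scheduler with running time polynomial in its input size and $T$ is $(2-\epsilon)$-optimal on cellular networks with $\eta=0$, or on split networks with $\eta$ part of the input.
\end{corollary}
\begin{IEEEproof}
For (i), take $M$ with $2\kappa^6\le2+\epsilon/2$ and use Proposition \ref{prop:alg} and $J^*(T)\ge N$.

For (ii) and (iii), let $b$ be a large integer and use Propositions \ref{prop:oracle} and \ref{prop:np}(a) with rate $1/b$ and accuracy $b^{-2}$. On a $(1/b)$-periodic network the ages can be kept at most $b$, which gives $\Age(T)\le N(b+1)/2$. On the other hand, summing \eqref{eq:tail} over $j<b^2$ shows that the total age is at least $N(b-2)$ in every slot $t\ge b^2$. If this holds with probability at least $1-b^{-2}$ and $T\ge b^3$, then $\Age(T)\ge N(b-4)$. The ratio of the two bounds tends to two as $b\to\infty$, which proves (ii).

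For (iii), run the scheduler for a polynomial horizon on the output of reduction (a), or of reduction (b) with accuracy $\epsilon/2$. The realized cost is polynomially bounded. Polynomially many runs therefore estimate $J(T)$ well enough to decide satisfiability.
\end{IEEEproof}

The lower bounds control the whole age distribution, so they apply to other freshness metrics too. Let $f:\{1,2,\ldots\}\to[1,\infty)$ be nondecreasing, polynomially bounded and computable in polynomial time. Put $\delta_0=f(1)$ and $\delta_j=f(j+1)-f(j)$ for $j\ge1$. The mean penalties of independent and of evenly spaced service at rate $\theta$ are
\[
G_f(\theta)=\sum_{j\ge0}\delta_j(1-\theta)^j,\quad
P_f(\theta)=\sum_{j\ge0}\delta_j(1-j\theta)^+ .
\]
Let $\rho(f)\triangleq\sup_{0<\theta\le1}G_f(\theta)/P_f(\theta)$. Let $\mathrm{OPT}_f$ be the infimum over policies of $\liminf_{T}\frac1T\sum_{t\le T}\sum_n\E f(Z_n(t))$.

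\begin{proposition}
\label{prop:penalty}
[General Age Penalties] Fix such an $f$ and $c\ge1$, and consider non-fading networks. If $c>\rho(f)$, a policy with long-run penalty at most $c\,\mathrm{OPT}_f$ can be computed in polynomial time with max-weight calls. If $c<\rho(f)$, approximating $\mathrm{OPT}_f$ within a factor $c$ is NP-hard on cellular networks. For $f(z)=z^d$ with $d$ a positive integer, $\rho(f)=(d+1)!$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:penalty}.
\end{IEEEproof}

A better guarantee must use more about the interference than the tractability of max-weight. The next result gives one property that suffices.

\begin{proposition}
\label{prop:tu}
[Totally Unimodular Interference] Consider non-fading networks with known $\mu$ and $\mc S=\{S\in\{0,1\}^N:\mathbf AS\le\mathbf b\}$, where $\mathbf A$ is a given nonnegative totally unimodular matrix and $\mathbf b$ is integral. For every $\epsilon>0$, some polynomial-time scheduler is $(21/16+\epsilon)$-optimal on this class.
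\end{proposition}
\begin{IEEEproof}
We repeatedly halve the service counts of all links at once. See Appendix \ref{app:tu}.
\end{IEEEproof}

\begin{remark}
Proposition \ref{prop:tu} covers primary interference in bipartite networks, bipartite conflict graphs and interval conflict graphs. Interval graphs and split graphs are both chordal, and hence perfect. Neither of those two properties is therefore enough to beat the factor two.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under general interference, one max-weight computation per slot brings the combined cost of age and regret within $2+\epsilon$ of the optimum for the given network, even while the values are being learned. Subexponentially many such computations cannot guarantee a smaller constant than two. Neither can polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These are worst-case statements, and our hard networks are not geometric. The thresholds for planar interference models and for totally unimodular constraints remain open.

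\appendices

\section{Proof of Proposition \ref{prop:alg}}
\label{app:alg}

We first replace the comparison policy by a rate vector.

\begin{lemma}
\label{lem:rate}
Suppose $\gamma\triangleq N/(p_{\min}T)<1$. For every policy $\pi$ there is $u\in\Lambda$ with
\begin{align*}
\sum_n1/u_n&\le(2\Age^\pi(T)-N)/(1-\gamma),\\
0\le R^*-\ip\mu u&\le\Reg^\pi(T)/T+\gamma m .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $u^\pi=\frac1T\sum_t\E[D^\pi(t)]\in\Lambda$. If link $n$ delivers $h$ packets, its age sequence consists of at most $h+1$ runs of the form $1,2,\ldots,g$, of total length $T$. By the Cauchy--Schwarz inequality its average age is at least $\frac12(T/(h+1)+1)$. Jensen's inequality then gives
\[
\sum_n\frac1{u^\pi_n+1/T}\le2\Age^\pi(T)-N .
\]
Take $u=(1-\gamma)u^\pi+\gamma(p_{\min}/N)\mathbf 1$. Then $u_n\ge(1-\gamma)(u_n^\pi+1/T)$ and $R^*\ge\ip\mu u\ge\ip\mu{u^\pi}-\gamma m$.
\end{IEEEproof}

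By \eqref{eq:param}, we have $q\ge4$, $Nr\le B/M$ and $B\ge N/p_{\min}$. Since $T\ge L$, it follows that $1/(1-\gamma)\le\kappa$ and $\gamma mT\le NL$. Fix $u$ from Lemma \ref{lem:rate}.

Let $I=\lceil T/L\rceil-1$, so that $IL\le T$. For the analysis, let PRS run to the end of frame $I$, which takes at most $2T$ slots. For frame $i$, write $w^i$ for the UCB vector, $k^i_n$ for the final counters, and $\bar x^i$ for the average of $x(W)$ over the $B$ stored vectors.

\emph{Step 1: planning slots.} Fix a frame. Let $\Phi_0=0$, and let $\Phi_s$ be the value of $\kappa^4s^2\sum_n1/k_n$ after the $s$-th planning slot. Let $k_n$ now denote the counter before that slot and $D$ the delivery vector in it. Since $\frac1{k+D}=\frac1k-\frac D{k(k+1)}$ for $D\in\{0,1\}$,
\[
\Phi_s-\Phi_{s-1}-\eta\ip{w^i}D\le\kappa^4\sum_n\frac{2s}{k_n}-\ip WD .
\]
Given the past, $D$ has mean $x(W)$, and $\ip W{x(W)}\ge\ip Wu$. Maximizing a quadratic in $s$ and using $k_n\ge M$ gives
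\[
\frac{2s}{k_n}-\frac{s^2u_n}{k_n(k_n+1)}\le\frac{k_n+1}{k_nu_n}\le\frac\kappa{u_n}.
\]
Taking expectations, summing over $s$ and dividing by $B$, we obtain
\begin{align}
\label{eq:plan}
&\E\Big[\kappa^4\sum_n\frac B{k^i_n}-\eta\ip{w^i}{\bar x^i}\Big]\nonumber\\
&\qquad\le\kappa^5\sum_n\frac1{u_n}-\eta\,\E\ip{w^i}u .
\end{align}

\emph{Step 2: replay rates.} Given the history before frame $i$, the delivery vectors in its replay slots are i.i.d. Call their mean $x^i$. The contents of the list give
\[
x_n^0\ge\frac{p_{\min}}N,\qquad
x_n^{i+1}\ge\frac{B\bar x_n^i+q}{B+Nr}\ge\frac{B\bar x_n^i+q}{\kappa B}.
\]
In particular, $x_n^i\ge q/(\kappa B)$ for all $i$.

Let $\lambda=1/M$. A Bernoulli variable $D$ with mean $x$ satisfies $\E e^{\lambda D}\le e^{(e^\lambda-1)x}\le e^{\lambda\kappa x}$. Applying this in each planning slot gives
\[
\E\exp\big(\lambda(k_n^i-M)-\lambda\kappa B\bar x_n^i\big)\le1 .
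\]
By Markov's inequality, with probability at least $1-1/(MB)$,
\[
k_n^i\le\kappa B\bar x_n^i+M\ln(eMB)\le\kappa(B\bar x_n^i+q).
\]
On the complementary event we use $1/x_n^{i+1}\le B$. Hence
\begin{equation}
\label{eq:rate}
\E[1/x_n^{i+1}]\le\kappa^2\E[B/k_n^i]+1/M .
\end{equation}

\emph{Step 3: ages.} Fix a link $n$ and a slot $t$. Consider the slots before $t$ that follow the last delivery of $n$ in a replay slot, or all slots before $t$ if there was none. Let $Y(t)-1$ be the number of replay slots among them. At most $(Y(t)-1)/M+1$ of them are planning slots, so
\[
Z_n(t)\le\kappa Y(t)+1 .
\]

Let $Y^i$ be the value of $Y$ at the start of frame $i$. After $j$ replay slots of that frame, the conditional mean of $Y$ is at most $1/x_n^i+(1-x_n^i)^jY^i$. Each $j$ occurs for at most two slots of the frame. Since $1/x_n^i\le\kappa B/q\le L/(4M)$,
\[
\sum_{t\text{ in frame }i}\E Y(t)\le L\,\E[1/x_n^i]+\frac L{2M}\E Y^i .
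\]
Taking $j=MB$ gives $\E Y^{i+1}\le\E[1/x_n^i]+\frac12\E Y^i$, because $e^{-Mq/\kappa}\le\frac12$. As $Y^0=1\le1/x_n^I$, summation yields $\sum_{i\le I}\E Y^i\le2\sum_{i\le I}\E[1/x_n^i]$. Therefore
\[
\sum_{t\le T}\E Z_n(t)\le T+\kappa^2L\sum_{i\le I}\E[1/x_n^i].
\]
We sum over $n$ and use \eqref{eq:rate} and $\kappa^2\le3$ to get
\begin{align}
\label{eq:age}
T\Age(T)\le{}&NT+3N^2L/p_{\min}\nonumber\\
&+L\sum_{i<I}\Big(\E\Big[\kappa^4\sum_n\frac B{k_n^i}\Big]+\frac{3N}M\Big).
\end{align}

\emph{Step 4: values.} For $i<I$, let $\mc T_i$ consist of the planning slots of frame $i$ and the replay slots of frame $i+1$. These sets are disjoint and have size $L$. Exactly $L$ slots of frames $0,\ldots,I$ lie outside them, so
\begin{equation}
\label{eq:reg}
\Reg(T)\le mL+\sum_{i<I}\sum_{t\in\mc T_i}\big(R^*-\E\ip\mu{D(t)}\big).
\end{equation}
We have $x^{i+1}\ge(1-Nr/B)\bar x^i$, $\ip{w^i}{\bar x^i}\le m$ and $\eta mNr/B\le N/M$. Thus
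\begin{equation}
\label{eq:pad}
\eta\sum_{t\in\mc T_i}\E\ip{w^i}{D(t)}\ge\eta L\,\E\ip{w^i}{\bar x^i}-\frac{LN}M .
\end{equation}
The error from using $w^i$ in place of $\mu$ is
\[
\Delta\triangleq\E\sum_{i<I}\sum_{t\in\mc T_i}\big(\ip{\mu-w^i}u+\ip{w^i-\mu}{D(t)}\big).
\]

By Hoeffding's inequality, with probability at least $1-N/(2T^2)$, the mean of the first $h$ values of every link $n$ is within $\sqrt{3\ln(2T)/(2h)}$ of $\mu_n$ for all $h\le2T$. On this event $w^i\ge\mu$, so the first inner product is nonpositive. If the $h$-th delivery of link $n$ lies in $\mc T_i$, then $w_n^i$ is based on at least $h-2L$ samples. A link with $H_n$ deliveries in total thus contributes at most
\[
2L+\sum_{h\le H_n}\sqrt{6\ln(2T)/h}\le2L+2\sqrt{6H_n\ln(2T)}
\]
to the second inner products. The complementary event contributes at most $2mT\cdot N/(2T^2)\le N$. Since $\sum_nH_n\le2mT$, the Cauchy--Schwarz inequality gives
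\[
\Delta\le7\sqrt{NmT\ln(2T)}+3NL .
\]

\emph{Step 5: combining the bounds.} Add \eqref{eq:age} and $\eta$ times \eqref{eq:reg}, and apply \eqref{eq:pad} and \eqref{eq:plan}. This gives
\begin{align*}
TJ(T)\le{}&NT+3N^2L/p_{\min}+\eta(mL+\Delta)\\
&+IL\Big[\kappa^5\sum_n\frac1{u_n}+\frac{4N}M+\eta\big(R^*-\ip\mu u\big)\Big].
\end{align*}
The bracket is nonnegative, so we may replace $IL$ by $T$. By Lemma \ref{lem:rate}, its first term is at most $\kappa^6(2\Age^\pi(T)-N)$. The result now follows from $\kappa^6\ge1+4/M$, the second inequality of Lemma \ref{lem:rate}, and $mL+\gamma mT\le2NL$.

\section{Proof of Proposition \ref{prop:oracle}}
\label{app:oracle}

Write $\theta=a/b$ and let
\begin{equation}
\label{eq:residues}
\mc I\triangleq\{\lfloor lb/a\rfloor:0\le l<a\}\subseteq\mathbb Z_b .
\end{equation}
The cyclic gaps of $\mc I$ equal $\lfloor1/\theta\rfloor$ or $\lceil1/\theta\rceil$. A window of length $j\le1/\theta$ thus meets $\mc I$ at most once, and every longer window meets it. Hence a fraction $(1-j\theta)^+$ of the windows of length $j$ miss $\mc I$.

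Choose a positive integer $K$ with $(1-\theta)^K\le\epsilon$. Put $c=\epsilon^2/(8K)$ and $Q=\lfloor e^{2cN}\rfloor$. A \emph{random set} contains each link independently with probability $\theta$. The network \emph{generated} by some sets consists of their subsets and all singletons.

\emph{The base network.} Let $\mc S_0$ be generated by $Q$ independent random sets. The number of links missed by $j$ fixed distinct generators is binomial with mean $(1-\theta)^jN$. It falls below this mean by more than $\epsilon N/2$ with probability at most $e^{-\epsilon^2N/2}$. There are at most $Q^K\le e^{\epsilon^2N/4}$ nonempty choices of at most $K$ generators. Singletons cover at most $K\le\epsilon N/2$ further links when $N$ is large, and there is nothing to check for $j>K$. So $\mc S_0$ is $(\theta,\epsilon)$-diffuse with probability at least $1-e^{-\epsilon^2N/4}$.

\emph{The planted network.} Draw independent uniform phases $y_n\in\mathbb Z_b$ and let
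\[
F_i=\{n:y_n+i\in\mc I\},\qquad i\in\mathbb Z_b .
\]
Obtain $\mc S_1$ from $\mc S_0$ by adding all $F_i$ as generators. Using $F_{t\bmod b}$ in slot $t$ shows that $\mc S_1$ is $\theta$-periodic. The sets $F_i$ depend on each other, but each one alone is a random set independent of $\mc S_0$.

\emph{The two runs agree.} We use a leave-one-out count, as in the sampling lemma of \cite{gartner}. Fix the random bits of the scheduler and run it on a network generated by $Q+1$ independent random sets. Call a generator \emph{pivotal} if deleting it changes the answer to some call. At the first such call, the answer in the full network must be infeasible in the reduced network. That answer is thus a subset of the pivotal generator and of no other generator. Each call of the full run accounts for at most one pivotal generator, so at most $e^{cN}$ are pivotal. By exchangeability, a given generator is pivotal with probability at most $e^{cN}/(Q+1)\le e^{-cN}$.

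It follows that adding a single $F_i$ to $\mc S_0$ changes the run with probability at most $e^{-cN}$. Suppose that no single $F_i$ changes it. Then every answer in the run on $\mc S_0$ is also the best schedule in $\mc S_1$, in the order given by weight and the tie rule. The runs on $\mc S_0$ and $\mc S_1$ therefore coincide.

Except with probability $be^{-cN}+e^{-\epsilon^2N/4}$, the scheduler on $\mc S_1$ thus uses only schedules of a diffuse network, and \eqref{eq:tail} holds. This probability is at most $\epsilon$ for large $N$. By averaging, the same bound holds for some fixed choice of the generators.

\section{Proof of Proposition \ref{prop:np}}
\label{app:np}

A Label Cover instance consists of a biregular bipartite graph $(\mc U,\mc V,\mc E)$ and maps $\varphi_{uv}:\Sigma_{\mc U}\to\Sigma_{\mc V}$ on its edges. A labeling $\sigma$ satisfies the edge $uv$ if $\varphi_{uv}(\sigma(u))=\sigma(v)$. We use the following consequence of the PCP theorem \cite{almss} and parallel repetition \cite{raz}, in the regular form of \cite{feige}.

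\emph{For every $\zeta>0$ there are fixed finite alphabets and a polynomial-time reduction from SAT to Label Cover with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\zeta$ of them.}

Let $\theta=a/b$, take $\mc I$ from \eqref{eq:residues}, and put $\nu=|\mc U|$. A \emph{star} is a tuple $e=(v,u_0,\ldots,u_{b-1})$ in which each $u_i$ is a neighbor of $v\in\mc V$. Create one link $(e,y)$ for every star $e$ and every function $y:\Sigma_{\mc V}\to\mathbb Z_b$. The number of links is polynomial. For $i\in\mathbb Z_b$, $u\in\mc U$ and $\alpha\in\Sigma_{\mc U}$, define the pattern
\[
F(i,u,\alpha)=\{(e,y):u_i=u,\ y(\varphi_{uv}(\alpha))+i\in\mc I\}.
\]

\begin{lemma}
\label{lem:sound}
For every $\epsilon_0>0$ there is $\zeta>0$, depending only on $a$, $b$ and $\epsilon_0$, such that the following holds for unsatisfiable formulas. For every $j$, any $j$ patterns jointly miss at least a fraction $(1-\theta)^{j/\nu}-\epsilon_0$ of the links.
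\end{lemma}
\begin{IEEEproof}
Let $A_i(u)$ be the set of labels $\alpha$ for which $F(i,u,\alpha)$ is chosen, and let $\ell_e=\sum_i|A_i(u_i)|$. By biregularity, each $u_i$ in a uniform star is uniform on $\mc U$. Hence $\E[\ell_e]\le j/\nu$.

Say that $e$ has a \emph{collision} if the sets $\varphi_{u_iv}(A_i(u_i))$ intersect for two different indices $i$. If there is no collision, then $(e,y)$ is missed exactly when each of at most $\ell_e$ distinct coordinates of $y$ avoids one translate of $\mc I$. This holds for at least a fraction $(1-\theta)^{\ell_e}$ of the functions $y$.

Fix $i\ne i'$ and a positive integer $\ell_0$, and define a random labeling. Give each $u$ a uniform label from $A_i(u)$. For each $v$, independently pick a uniform neighbor $u'$ and a uniform $\alpha'\in A_{i'}(u')$, and give $v$ the label $\varphi_{u'v}(\alpha')$. Use an arbitrary label when a list is empty. For a uniform edge $uv$, the triple $(v,u,u')$ has the law of $(v,u_i,u_{i'})$. If the two lists collide and have size at most $\ell_0$, the edge is satisfied with probability at least $\ell_0^{-2}$. Summing over the pairs $i,i'$, at most a fraction $b^2\ell_0^2\zeta$ of the stars have both $\ell_e\le\ell_0$ and a collision.

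Stars with $\ell_e>\ell_0$ satisfy $(1-\theta)^{\ell_e}\le(1-\theta)^{\ell_0}$. The missed fraction is therefore at least
\[
\E\big[(1-\theta)^{\ell_e}\big]-(1-\theta)^{\ell_0}-b^2\ell_0^2\zeta .
\]
Choose $\ell_0$ and then $\zeta$ so that each subtracted term is at most $\epsilon_0/2$. Jensen's inequality completes the proof.
\end{IEEEproof}

Below we replace every link by the same number of copies, each lying in the same patterns as the original. This preserves all fractions.

\emph{Part (a).} Mode $i\in\mathbb Z_b$ has the cells $\{(e,y):u_i=u\}$ for $u\in\mc U$, and cell $u$ has the patterns $F(i,u,\alpha)$. Suppose that $\sigma$ satisfies all edges. In slot $t$, use mode $i=t\bmod b$ with the patterns $F(i,u,\sigma(u))$. Link $(e,y)$ is then served exactly when $y(\sigma(v))+t\in\mc I$, so the network is $\theta$-periodic.

Now suppose that the formula is unsatisfiable, and take $\epsilon_0=\epsilon/2$. Any $j$ schedules lie in a union of at most $j\nu$ patterns and $j$ singletons. Only $j\le K$ matters, where $(1-\theta)^K\le\epsilon$. Copy the links so that $K\le\epsilon N/2$. Lemma \ref{lem:sound} then shows that the network is $(\theta,\epsilon)$-diffuse.

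\emph{Part (b).} Take $\theta=1/b$, so that $\mc I=\{0\}$, and take $\epsilon_0=b^{-2}$. Let $Q=b\nu|\Sigma_{\mc U}|$ be the number of patterns. Put $P=b\nu\le Q$ and $\Pi=4Q^2P+Q$. Copy the links until their number $N_0$ is at least $Q\Pi$. Call them \emph{sensors} and give them value zero.

For each pattern add one \emph{primary} link of value one. The primary links conflict with each other, and each also conflicts with the sensors outside its pattern. There are no other conflicts, so this is a split network. A slot has regret zero if it serves a primary link, and regret one otherwise. Set
\[
K=b^2\nu,\quad \eta=KN_0\nu b,\quad T_1=bK,\quad A=\frac{N_0\nu(b+5)}2 .
\]

If $\sigma$ satisfies all edges, the $P$ patterns $F(i,u,\sigma(u))$ partition the sensors. Cycle through them $4Q^2$ times, then use each of the $Q$ patterns once, and repeat. Always serve the primary link together with its pattern, so that the regret is zero. The primary links have total age at most $Q\Pi\le N_0$.

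To bound the age of a sensor, ignore its deliveries outside the cycles. Its age runs then have length at most $P$, except for one run of length at most $2Q$ after every $4Q^2$ cycles. Its average age over any horizon is thus at most $(P+1)/2+1$. Hence $\Age(T)\le N_0(P+5)/2\le A$.

If the formula is unsatisfiable, consider a slot $t>K$ such that each of the previous $K$ slots serves a primary link. By Lemma \ref{lem:sound}, the total age in slot $t$ is at least
\begin{align*}
&N_0\sum_{j<K}\big((1-1/b)^{j/\nu}-b^{-2}\big)\\
&\qquad\ge N_0\nu\Big(\sum_{l=1}^{b^2}(1-1/b)^l-1\Big)\ge N_0\nu(b-3).
\end{align*}
A slot without a primary link invalidates this bound for at most $K$ slots. It also adds $\eta\ge KN_0\nu(b-3)$ to $TJ(T)$. For $T\ge T_1$, every policy therefore has
\[
J(T)\ge(1-K/T)N_0\nu(b-3)\ge N_0\nu(b-4).
\]
This is at least $(2-\epsilon)A$ when $b$ is large.

\section{Proof of Proposition \ref{prop:penalty}}
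\label{app:penalty}

Note that $f(z)=\sum_{j\ge0}\delta_j\mathbf 1\{z>j\}$, and that $G_f$ and $P_f$ are continuous on $(0,1]$.

\emph{Hardness.} If $c<\rho(f)$, choose a rational $\theta\in(0,1)$ with $G_f(\theta)>cP_f(\theta)$. Then choose $K$ and $\epsilon$ with
\[
\sum_{j<K}\delta_j\big((1-\theta)^j-\epsilon\big)>cP_f(\theta).
\]
A $\theta$-periodic network has $\mathrm{OPT}_f\le NP_f(\theta)$. By \eqref{eq:tail}, a $(\theta,\epsilon)$-diffuse network has $\mathrm{OPT}_f>cNP_f(\theta)$. Now apply Proposition \ref{prop:np}(a).

\emph{Algorithm.} A link with $h$ deliveries has age at most $j$ in at most $j(h+1)$ slots. For a given policy, take horizons along which the lower limit is attained and the average rates converge to some $u\in\Lambda$. By Fatou's lemma, the penalty of the policy is at least $\sum_nP_f(u_n)$. Since also $G_f(0)=P_f(0)$,
\[
\inf_{u\in\Lambda}\sum_nG_f(u_n)\le\rho(f)\,\mathrm{OPT}_f .
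\]

For $\gamma\in(0,1)$, let $\Psi(u)=\sum_nG_f((1-\gamma)u_n+\gamma/N)$. The function $G_f$ is convex and nonincreasing. Because $f$ has polynomial growth, its first two derivatives on $[\theta,1]$ are bounded by a polynomial in $1/\theta$. The mixing does not decrease a coordinate $u_n\le1/N$. It lowers any other coordinate by at most $\gamma$ and keeps it above $1/N$. Hence
\[
\Psi(u)\le\sum_nG_f(u_n)+\gamma\,\mathrm{poly}(N).
\]
Choose an inverse polynomial $\gamma$ that makes the last term at most $(c-\rho(f))/2$.

Minimize $\Psi$ over $\Lambda$ by the Frank--Wolfe method. The gradient is nonpositive, so each step is a max-weight call. After $k$ steps the error is $O(\Gamma/k)$, where $\Gamma=N\max_{[\gamma/N,1]}G_f''$ is polynomial, and errors of that order are allowed in the linear steps \cite[Theorem 1]{jaggi}. We may therefore truncate the series for the gradient. In polynomial time we obtain an explicit distribution on schedules whose mean $u$ is within $(c-\rho(f))/2$ of minimizing $\Psi$.

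In each slot, independently use a uniform singleton with probability $\gamma$, and otherwise draw from this distribution. The long-run penalty is $\Psi(u)$. As $\mathrm{OPT}_f\ge1$, this is at most $c\,\mathrm{OPT}_f$.

\emph{Moments.} Let $f(z)=z^d$. Let $Z$ be geometric with mean $1/\theta$, and let $U$ be uniform on $(0,1)$. Then
\begin{align*}
G_f(\theta)&=\E Z^d\le\E[Z(Z+1)\cdots(Z+d-1)]=d!\,\theta^{-d},\\
P_f(\theta)&=\E\lceil U/\theta\rceil^d\ge\theta^{-d}/(d+1).
\end{align*}
Both inequalities are asymptotically tight as $\theta\to0$. So $\rho(f)=(d+1)!$.

\section{Proof of Proposition \ref{prop:tu}}
\label{app:tu}

By total unimodularity, $\Lambda=\{x\in[0,1]^N:\mathbf Ax\le\mathbf b\}$. Define the convex function
\[
\Psi(x)=\sum_n\Big(\frac12+\frac{21}{32x_n}\Big)+\eta\big(R^*-\ip\mu x\big).
\]
With $\gamma=N/T<1$, Lemma \ref{lem:rate} gives
\[
\min_\Lambda\Psi\le\frac{21J^*(T)}{16(1-\gamma)}+\eta\gamma m .
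\]
Also $\Psi(\mathbf 1/N)\le2N^2+\eta m$, so every coordinate of a near-minimizer is at least inverse polynomial. We can thus compute a near-minimizer in polynomial time and round it down. This gives $x\in\Lambda$ with $\Psi(x)\le\min_\Lambda\Psi+\epsilon/2$, such that $\Pi x$ is a positive integer vector for a polynomially bounded power of two $\Pi$. It remains to build a schedule of period $\Pi$ with expected cost at most $\Psi(x)$.

We use the decomposition argument of Baum and Trotter \cite{baum}. Suppose that an interval of $2\ell$ slots is assigned an integer vector $y\in2\ell\Lambda$ of service counts. The polytope
\[
\{z:\lfloor y/2\rfloor\le z\le\lceil y/2\rceil,\ \ \mathbf Ay-\ell\mathbf b\le\mathbf Az\le\ell\mathbf b\}
\]
contains $y/2$ and has integral vertices. For a vertex $z$, both $z$ and $y-z$ lie in $\ell\Lambda$. Assign them to the two halves of the interval in an order chosen by a fresh fair coin. Starting from $\Pi x$, this recursion ends with one feasible schedule per slot and with rates exactly $x$.

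Fix a link $n$, and let $\ell$ be the power of two with $x_n\ell=1+\beta\in[1,2)$. Every interval of length $\ell$ in the recursion receives one or two services, and a fraction $\beta$ receive two. In the latter case each half receives one. The period is thus divided into segments of length $\ell$ or $\ell/2$ with one service each. Given the segments, the positions of these services are independent and uniform.

The gap $g$ between the services in adjacent segments of lengths $a$ and $a'$ satisfies
\[
\E g^2\le\Big(\frac{a+a'}2\Big)^2+\frac{a^2+a'^2}{12}\le\frac7{12}(a^2+a'^2).
\]
This also holds if the period is a single segment. Summing over the gaps in one period gives
\[
\frac1\Pi\E\sum g^2\le\frac76\,\ell\Big(1-\frac\beta2\Big)
=\frac{7(1+\beta)(1-\beta/2)}{6x_n}\le\frac{21}{16x_n}.
\]
The average age of link $n$ over a period is $\frac12+\frac1{2\Pi}\sum g^2$. Hence the expected average cost over a period is at most $\Psi(x)$. Starting from age one can only lower the ages, so $J(T)\le(1+\Pi/T)\Psi(x)$. The claim follows for polynomially large $T$.

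\end{document}
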